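# A Power-Law Limit on Convergence at Every Load in the Dynamical Mean-Field Theory of High-Order Hopfield Models

Claude

*Autonomous unpublished manuscript*

## Abstract

High-order Hopfield models relax slowly near the retrieval boundary, and Sumikawa and Kabashima found that removing the diagonal interactions does not cure this. We ask whether any choice of diagonal terms or load makes the dynamics converge quickly. We work with the dynamical mean-field theory of synchronous zero-temperature updating, allowing arbitrary lower-order crosstalk and any nonnegative self-coupling. For every interaction order, load and nonnegative initial overlap, we prove that the mean number of flips per neuron after time $t$ is not $O(t^{-a})$ for any $a>1$. This number is infinite without self-coupling and finite for large self-coupling.

We also bound the memory time of the Abbott–Arian and Krotov–Hopfield models, without self-coupling and started at a stored pattern. At most times of order $t$, on at least one of two successive steps, it is at least of order $\min\{\sqrt t,\,e^{\lambda^2}/p^2\}$, where $p$ is the order and $\lambda$ the signal-to-noise ratio. This second result holds for small loads, in a range that covers a fraction $1-o(1)$ of the replica-symmetric capacity as $p\to\infty$.

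## I. Introduction

The $p$-body extensions of the Hopfield model [1] store of order $N^{p-1}$ patterns in $N$ neurons [2–4]. Their synchronous dynamics is described by dynamical mean-field theory (DMFT). Mimura et al. [5] derived it for the Krotov–Hopfield model, whose diagonal terms generate lower-order interactions. Sumikawa and Kabashima [6] treated the Abbott–Arian model, which has no such terms. Their numerical solutions show slow relaxation near the retrieval boundary in this model too, and they attribute it to the high-order interactions themselves. Clark [7] found related transients with graded neurons.

Slow relaxation in pairwise models is also known mainly from numerical work. Power laws have been observed in the Sherrington–Kirkpatrick (SK) model [8, 9] and the Hopfield model [10], and the effect of a self-coupling was studied in Ref. [11]. On the rigorous side, Hopfield retrieval takes $O(\log\log N)$ steps at suitably vanishing load [12]. For the SK model, the DMFT equations are exact [13], and low-degree algorithms cannot find states whose local fields have a gap [14]. None of these works proves a lower bound on the rate of convergence at positive load.

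The comparison in Ref. [6] covers two choices of diagonal terms and at most 200 time steps. One might hope that another choice, or a load far from the boundary, gives exponential convergence to a fixed point. The simplest candidate is a positive self-coupling, which discourages flips.

We show that within DMFT this never happens. The flip rate is not $O(t^{-2-\eta})$ for any $\eta>0$, whatever the lower-order crosstalk and the nonnegative self-coupling. The proof uses no small parameter and no Lyapunov function, so it applies below, at and above the retrieval boundary. We also show that the two standard models, started at a pattern at small load, have a long memory. All theorems concern the DMFT equations. We take those equations from Refs. [5, 6] and do not prove the limit $N\to\infty$.

Section II defines the effective process, and Section III establishes its basic properties. Section IV treats convergence at arbitrary load, Section V treats the memory time, and Section VI concludes. The two longer proofs are in Appendices A and B.

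## II. Model

Consider $N$ binary neurons that store $\alpha N^{p-1}$ random patterns in $p$-body Hebbian couplings and are updated synchronously at zero temperature. Put $k=p-1$, choose the gauge in which the retrieved pattern is all $+1$, and normalize the crosstalk to unit variance. With an added self-coupling $\kappa\ge0$, the effective single-site process is

$$
\sigma_{t+1}=\operatorname{sgn}h_t,\qquad
h_t=\lambda m_t^k+\phi_t+\sum_{s<t}K(t,s)\sigma_s+\kappa\sigma_t . \tag{1}
$$

Here $m_t=\mathbb E\sigma_t$, $m_0\in[0,1]$ and $Q(s,t)=\mathbb E\sigma_s\sigma_t$. The noise $\phi$ is centered Gaussian and independent of $\sigma_0$, and

$$
\mathbb E\phi_s\phi_t=f(Q(s,t)),\qquad K(t,s)=f'(Q(t,s))\,G(t,s). \tag{2}
$$

The response $G(t,s)$ is the derivative of $\mathbb E\sigma_t$ under a shift of $\phi_s$, with $m$, $Q$ and $K$ held fixed.

The models of Refs. [5, 6] have $\kappa=0$ and $p\ge3$:

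- **Abbott–Arian:** $\lambda^{-2}=(p-1)!\,\alpha$ and $f(q)=q^k$.
- **Krotov–Hopfield:** $\lambda^{-2}=(2p-3)!!\,\alpha$ and $f(q)=\mathbb E[Z^kZ'^k]/(2k-1)!!$, where $Z,Z'$ are standard Gaussians with correlation $q$. In this case $f'(1)=k^2/(2k-1)$.

We allow any $k\ge1$, any $\lambda\ge0$, and any

$$
f(q)=\sum_{j=0}^kf_jq^j,\qquad f_j\ge0,\quad f_k>0,\quad f(1)=1 .
$$

The coefficient $f_j$ is the share of the crosstalk variance carried by effective $(j+1)$-body interactions. The case $k=1$, $f(q)=q$ is the SK model with a ferromagnetic bias.

Our observables are

$$
D(s,t)=\mathbb P(\sigma_s\ne\sigma_t),\qquad d_t=D(t,t+1),\qquad Y_t=\sum_{s\ge t}d_s,\qquad \chi_t=\sum_sG(t,s).
$$

The neuron *flips at time $t$* if $\sigma_{t+1}\ne\sigma_t$. Thus $d_t$ is the flip rate, and $Y_t$ is the mean number of flips still to come.

We write $g$ and $\Phi$ for the standard normal density and distribution function, and $\|\cdot\|$ for the $L^2$ norm. Positive constants $c,C$ may change from line to line and never depend on time. Except in Section V and Appendix B, they may depend on the model.

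## III. Basic properties of the effective process

Besides textbook facts on Gaussian processes [15], we use the following two. For a standard Gaussian $Z$ and any event $A$,

$$
\mathbb E[|Z|;A]\le C\ell(\mathbb P(A)),\qquad \ell(x)=x\sqrt{\log(e+1/x)}. \tag{3}
$$

Next, let $X,X'$ be jointly Gaussian vectors with fixed marginal laws, and let $F,F'$ be bounded nondecreasing functions. Then $\mathbb E F(X)F'(X')$ does not decrease when the cross-covariances increase entrywise. We call this *Gaussian comparison*. It follows by Gaussian interpolation and contains Pitt's inequality [16].

### A. Monotonicity and parity

**Lemma 1.** Each vector $(\phi_0,\dots,\phi_t)$ is nondegenerate, and $\sigma_t$ is a nondecreasing function of $\sigma_0$ and $\phi$. Moreover $G,K\ge0$, $m_t\ge0$ and $Q(s,t)\ge m_sm_t$. If $\kappa=0$, then $G(t,s)=0$ whenever $t-s$ is even.

*Proof.* We use induction on time. If $K\ge0$ up to time $t$, then $\sigma_{t+1}$ is nondecreasing, so $G(t+1,\cdot)\ge0$. Setting the signal and $m_0$ to zero can only lower $\mathbb E\sigma_{t+1}$, and it gives zero by symmetry. Hence $m_{t+1}\ge0$. Gaussian comparison and monotonicity in $\sigma_0$ give $Q(s,t+1)\ge m_sm_{t+1}$, so $K(t+1,\cdot)\ge0$.

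Let $P_t$ be the orthogonal projection onto the span of $\sigma_0,\dots,\sigma_t$. The entrywise power $Q^{\circ j}$ is the Gram matrix of the tensors $\sigma_s^{\otimes j}$. Projecting with $P_t^{\otimes j}$ therefore gives

$$
\operatorname{Var}(\phi_{t+1}\mid\phi_0,\dots,\phi_t)\ge1-f(\|P_t\sigma_{t+1}\|^2). \tag{4}
$$

The right side is positive, because $\sigma_{t+1}$ is not determined by $\sigma_0,\phi_0,\dots,\phi_{t-1}$, whereas the earlier spins are. For $\kappa=0$, the same induction shows that $\sigma_t$ depends on the noise only through $\phi_{t-1},\phi_{t-3},\dots$. ∎

Stein's lemma gives, for all $t,u$,

$$
\mathbb E\sigma_t\phi_u=\sum_sG(t,s)f(Q(s,u)). \tag{5}
$$

Thus $\sum_sG(t,s)\phi_s$ is the projection of $\sigma_t$ onto the closed span of the noise.

Now write $\phi_s=f(Q(s,t))\phi_t+\tilde\phi_s$, with $\tilde\phi$ independent of $\phi_t$. Given $\sigma_0$ and $\tilde\phi$, the difference $h_t-\phi_t$ is nondecreasing in $\phi_t$. Hence $\sigma_{t+1}=\operatorname{sgn}(\phi_t-\vartheta_t)$ for a threshold $\vartheta_t$ independent of $\phi_t$, and

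$$
\chi_{t+1}\ge\mathbb E\sigma_{t+1}\phi_t=2\,\mathbb Eg(\vartheta_t). \tag{6}
$$

### B. A fluctuation–response inequality

We couple two copies $(\sigma,\phi)$ and $(\sigma',\phi')$ of the process. This is a single-site version of the correlated disorder used, for example, in Ref. [14]. For $\gamma\in[0,1]$, set $\sigma_0'=\sigma_0$ and define recursively

$$
\mathbb E\phi_s\phi'_t=\gamma f(Q^\gamma(s,t)),\qquad Q^\gamma(s,t)=\mathbb E\sigma_s\sigma'_t .
$$

The joint covariance is positive semidefinite. Indeed, it is a convex combination of $f$ applied entrywise to a Gram matrix and the covariance of two independent copies. Put $V(s,t)=f(Q(s,t))-\gamma f(Q^\gamma(s,t))$, so that $\phi_t-\phi_t'$ has variance $2V(t,t)$.

**Lemma 2.** The quantity $V(t,t)$ is continuous in $\gamma$, equals $1$ at $\gamma=0$ and vanishes at $\gamma=1$. Furthermore,

$$
V(s,t)\ge\max\{0,\;V(t,t)-4f'(1)D(s,t)\}, \tag{7}
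$$

$$
\sum_sG(t+1,s)V(s,t)\le\mathbb E\big[|\phi_t-\phi'_t|;\ \sigma_{t+1}\ne\sigma'_{t+1}\big]. \tag{8}
$$

*Proof.* Continuity follows by induction, since the spins are almost everywhere continuous functions of nondegenerate Gaussian vectors. At $\gamma=1$ the copies coincide. Gaussian comparison and induction give $0\le Q^\gamma\le Q$, hence $V\ge0$. Replacing $s$ by $t$ changes each of $Q(s,t)$ and $Q^\gamma(s,t)$ by at most $2D(s,t)$, which proves (7). By Stein's lemma, the left side of (8) equals $\frac12\mathbb E[(\sigma_{t+1}-\sigma'_{t+1})(\phi_t-\phi'_t)]$. ∎

For $0<r\le1/(8f'(1))$, choose $\gamma$ so that $V(t,t)=8f'(1)r$. Convexity of $f$ gives $\mathbb P(\sigma_t\ne\sigma'_t)\le Cr$, so $\mathbb P(\sigma_{t+1}\ne\sigma'_{t+1})\le Cr+2d_t$. Equations (3), (7) and (8) yield

$$
\sum_{s:\,D(s,t)\le r}G(t+1,s)\le Cr^{-1/2}\,\ell(r+d_t). \tag{9}
$$

A network that has hardly moved during some period thus hardly responds to fields applied during that period.

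## IV. Convergence at arbitrary load

**Theorem 1.** Consider the process (1)–(2) with any $k\ge1$, $\lambda\ge0$, $m_0\in[0,1]$ and $f$ as in Section II.

1. If $\kappa=0$, then $Y_t=\infty$ for all $t$.
2. If $\kappa>0$, then $\limsup_{t\to\infty}t^aY_t=\infty$ for every $a>1$.
3. We have $Y_0<\infty$ if $\kappa$ is sufficiently large. We also have $Y_0<\infty$ for any fixed $\kappa>0$ and $m_0>0$ if $\lambda$ is sufficiently large.

In particular, for every $\kappa\ge0$ and $\eta>0$, the flip rate is not $O(t^{-2-\eta})$. Part 3 shows that part 2 is not merely a statement about oscillations. A self-coupling can make the neuron stop flipping almost surely, and the bound still applies.

### A. Consequences of a summable flip rate

For $T\ge1$, let $A_T$ be the event that $\sigma_t=+1$ for all $t<T$ and $\sigma_t=-1$ for all $t\ge T$. Let $A_\infty$ be the event that $\sigma_t=+1$ for all $t$.

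**Lemma 3.** Suppose $Y_0<\infty$. Then $\chi_t\le C$, and $\mathbb P(A_T)>0$ for $1\le T\le\infty$. As quadratic forms,

$$
Q^{\circ j}\preceq Cf(Q)\qquad(0\le j\le k). \tag{10}
$$

For any $t,t'$, the differences $c_v=G(t',v)-G(t,v)$ satisfy

$$
\Big\|\sum_vc_v\phi_v\Big\|+\Big|\sum_vc_v\Big|\le C\ell(D(t,t')),\qquad
\Big|\sum_{v\ge T}c_v\Big|\le\frac{C\ell(D(t,t'))}{\sqrt{\mathbb P(A_T)}}. \tag{11}
$$

Both $G(t,\cdot)$ and $K(t,\cdot)$ converge in $\ell^1$ as $t\to\infty$.

*Proof.* We have $\mathbb E(\phi_u-\phi_s)^2\le4f'(1)|Y_u-Y_s|$. Comparison with Brownian motion, by the Sudakov–Fernique and Borell–TIS inequalities, gives

$$
\mathbb P\Big(\sup_{s,u\ge T}|\phi_u-\phi_s|>x\Big)\le Ce^{-cx^2/Y_T}. \tag{12}
$$

Hence $\phi_t\to\phi_\infty$ almost surely and in $L^2$. The same holds for $\sigma_t\to\sigma_\infty$, by the Borel–Cantelli lemma.

All noise covariances are nonnegative. For large $n$, the variable $U=\phi_\infty+\sum_{t\le n}\phi_t$ therefore satisfies $\mathbb EU\phi_t\ge\frac12$ for all $t$. By (5), $\chi_t\le2\|U\|$, so $|h_t-\phi_t|\le C$.

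By the Cameron–Martin theorem, shifting every $\phi_t$ by $L\,\mathbb EU\phi_t$ preserves null sets. Large positive and negative $L$ give $\mathbb P(A_\infty)>0$ and $\mathbb P(A_1)>0$. Since $Q\succeq\mathbb P(A_\infty)\mathbf 1\mathbf 1^{\mathsf T}$, the Schur product theorem gives (10). In particular, $\|\sum b_t\sigma_t\|\le C\|\sum b_t\phi_t\|$ for all finite sums. So for each $X\in L^2$ there is a $U_X$ in the closed span of the noise with $\mathbb EU_X\phi_t=\mathbb EX\sigma_t$ for all $t$.

The limit $\phi_\infty$ is not a finite combination $\sum_{t\le n}b_t\phi_t$ with $b_n\ne0$. Otherwise $\sigma_\infty=\sum_{t\le n}b_t\sigma_t$ would be determined by $\sigma_0,\phi_0,\dots,\phi_{n-1}$. This is impossible, because $\sigma_\infty=\operatorname{sgn}\phi_\infty$ whenever $|\phi_\infty|>C$.

Let $B=\{\sigma_t=+1\text{ for }t<T\}$ and $X=\mathbf 1_{A_\infty}/\mathbb P(A_\infty)-\mathbf 1_B/\mathbb P(B)$. Then $\mathbb EX\sigma_t=2\mathbb P(\sigma_t=-1\mid B)$ vanishes for $t<T$. By nondegeneracy and the preceding paragraph, it is positive for $T\le t\le\infty$, and hence bounded below there. Choose $L'$ and then $L$ large. The shift associated with $L(U-L'U_X)$ makes $\phi_t$ large and positive for $t<T$, and large and negative for $t\ge T$. Thus $\mathbb P(A_{T+1})>0$.

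The norm bound in (11) follows from (3) and (5). The other two bounds follow by evaluating $\sum c_v\sigma_v$ on $A_\infty$ and on $A_T$. They imply that $G(t,v)$ converges for each $v$. Finally, (9) with $r=Y_T$ shows that $\sup_t\sum_{v\ge T}G(t,v)\to0$ as $T\to\infty$. This gives convergence of $G(t,\cdot)$ in $\ell^1$, and hence of $K(t,\cdot)$. ∎

### B. Zero self-coupling

*Proof of Theorem 1, part 1.* Suppose $\kappa=0$ and $Y_0<\infty$. For each $v$, the response $G(t,v)$ vanishes at every second $t$, so its limit is zero. Lemma 3 gives $\chi_t\to0$. However, $|h_t-\phi_t|\le C$ implies $|\vartheta_t|\le C$, and (6) gives $\chi_{t+1}\ge2g(C)$. This is a contradiction. ∎

### C. Positive self-coupling

*Proof of Theorem 1, part 3.* Fix $s<t$ and put $y=\sum_{s\le u<t}d_u$. Parametrize the noise on $[s,t]$ by the accumulated flip rate. By Kolmogorov's criterion and scaling, its Hölder-$\frac14$ constant $\Xi$ satisfies $\mathbb E\Xi^4\le Cy$. Let $n(x)$ be the largest number of nonoverlapping subintervals on which $\phi$ changes by at least $x$. Then

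$$
\mathbb En(x)\le y\,\mathbb E\Xi^4/x^4\le Cy^2/x^4 .
$$

First let $\kappa$ be large, and suppose $\sum_{u<t}d_u\le\frac14$. Up to time $t$ we have $Q\ge\frac12$, so (5) gives $\chi_u\le1/f(\frac12)$. A flip at time $u\le t$ then requires $-\sigma_u\phi_u>\kappa/2$. Consequently

$$
\sum_{u\le t}d_u\le\mathbb P(|\phi_0|>\kappa/4)+\mathbb En(\kappa/4)\le\tfrac14 ,
$$

and induction gives $Y_0\le\frac14$.

Next fix $\kappa,m_0>0$ and let $\lambda\to\infty$, with constants independent of $\lambda$. If $m_s\ge m_0/2$ for all $s\le t$, then $Q\ge m_0^2/4$ and $\chi_t\le C$, so $1-m_{t+1}\le e^{-c\lambda^2}$. By induction this holds at all times. Equations (3) and (5) then give $\chi_t=o(1)$, so $h_t=\lambda+\phi_t+\kappa\sigma_t+o(1)$ uniformly in $t\ge1$.

Between successive flips at such times, $\phi$ must change by at least $\kappa$. The number of flips in $[1,t)$ is therefore at most $\mathbf 1\{\sigma_1\ne\sigma_t\}+2n(\kappa)$, which gives $y\le o(1)+Cy^2$. As $t$ grows, $y$ increases from zero in steps of size $o(1)$, so it remains $o(1)$. ∎

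Part 2 is proved in Appendix A, along the following lines. If convergence were fast, late flips would be essentially irreversible. The stability $\sigma_th_t$ would then perform a random walk absorbed at zero, with each step's variance proportional to the mass just absorbed. Discrete steps overshoot zero by about $\sqrt{d_t}$, an effect familiar from sequential analysis [17]. A heat-equation identity bounds this overshoot, on average, by roughly $Y_t$. The resulting relation $d_t\lesssim Y_t^2$ corresponds to $Y_t\gtrsim1/t$.

## V. Memory time in the retrieval phase

For $\kappa=0$, Theorem 1 leaves open a rapid approach to an oscillating state with short memory. To test this, consider the share of the response that comes from the last $\tau$ steps,

$$
\Gamma_t(\tau)=\frac1{\chi_t}\sum_{t-\tau\le s<t}G(t,s).
$$

The *memory time* at time $t$ is the least $\tau$ with $\Gamma_t(\tau)\ge\frac12$.

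**Theorem 2.** There are absolute constants $c_0,C>0$ with the following property. Let $\kappa=0$, $m_0=1$ and $f'(1)\ge k/2$. Put $\varepsilon=k\,g(\lambda)$, and suppose $\lambda\ge1$ and $\lambda\varepsilon\le c_0$. Then, for all integers $T\ge4\lambda+4$ and $\tau\ge1$,

$$
\frac1T\sum_{T\le t<2T}\min\{\Gamma_{t+1}(\tau),\Gamma_{t+2}(\tau)\}\le C\Big(\frac\tau{\tau_*}\Big)^{1/3},\qquad \tau_*=\min\{\sqrt T,\ \varepsilon^{-2}\}. \tag{13}
$$

For $k=1$ and $f(q)=q$, one may take $\tau_*=\sqrt T$.

The proof is in Appendix B. Both standard models satisfy $f'(1)\ge k/2$. By Markov's inequality, for most $t\in[T,2T)$ the memory time is at least $c\tau_*$ on one of two successive steps. For the Abbott–Arian model,

$$
\varepsilon^{-2}=\frac{2\pi}{(p-1)^2}\exp\frac1{(p-1)!\,\alpha}.
$$

The bound thus grows as the load decreases. The high order enters it only through the cutoff $\varepsilon^{-2}$, which is absent for pairwise crosstalk.

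As $k\to\infty$, the hypothesis holds for $\lambda^2\ge(2+o(1))\log k$. The replica-symmetric equation $m=\operatorname{erf}(\lambda m^k/\sqrt2)$ [2, 3] can have a positive solution only if $\lambda\,(1-2\Phi(-\lambda))^{k-1}\ge1$. This forces $\lambda^2\ge(2-o(1))\log k$. Theorem 2 therefore covers a fraction $1-o(1)$ of the loads below the replica-symmetric capacity.

High-order couplings alone do not produce a long memory. In the Abbott–Arian model with $m_0=0$, the process (1) has $K=0$ and independent spins $\sigma_t$. Its memory time is exactly one at every load.

## VI. Conclusion

Within synchronous zero-temperature DMFT, no choice of lower-order crosstalk, nonnegative self-coupling or load gives a flip rate $O(t^{-2-\eta})$. The failure of fast convergence found in Ref. [6] thus persists across this whole family. It requires neither a high interaction order nor proximity to the retrieval boundary. At small load, the standard models started at a pattern also have a long memory in the sense of (13).

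Several questions remain. We expect the exponent in Theorem 1 to be attained when $Y_0<\infty$, but we have not proved a matching upper bound. For $\kappa=0$, our results do not distinguish a slow drift from freezing into a history-dependent cycle. They also do not locate the dynamical retrieval boundary or explain the size of the slowdown there.

## Appendix A: Proof of Theorem 1, part 2

Let $\kappa>0$, and suppose for contradiction that $Y_t\le Ct^{-a}$ with $a>1$. Then Lemma 3 applies and $\sum Y_t<\infty$. The Cauchy–Schwarz inequality on dyadic blocks also gives $\sum\sqrt{d_t}<\infty$.

### 1. Drift of the field and a preliminary lower bound

For a sign sequence $\mathbf s$, put $R_t(\mathbf s)=\lambda m_t^k+\sum_vK(t,v)s_v$. If $s_v$ is constant for $v\ge T$, then

$$
|R_{t'}(\mathbf s)-R_t(\mathbf s)|\le C\ell(D(t,t'))\Big(1+\sum_{1\le v\le T}\mathbb P(A_v)^{-1/2}\Big). \tag{A1}
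$$

Indeed, up to an error $O(D(t,t'))$, the difference is $\sum_vc_vf'(Q(t,v))s_v$ with $c_v$ as in (11). Replacing $s_v$ by $s_T$ costs at most $C\sum_{v<T}|c_v|$, which (11) controls. The remaining sum is controlled by (10) and (11), since $|\sum_vc_vQ(t,v)^j|^2\le c^{\mathsf T}Q^{\circ j}c$.

Let $a_t=\mathbb P(\sigma_0=\dots=\sigma_{t-1}=+1,\ \sigma_t=-1)$ and $h_t^+=R_t(\mathbf 1)+\kappa+\phi_t$. Then $D(s,t)\ge a_t$ for $s<t$, and

$$
a_{t+1}\ge\tfrac12\,\mathbb P(h_s^+>0\text{ for all }s<t,\ h_t^+<0).
$$

The function $1-f(Q)$ is concave and increasing in the distance $D$, so it satisfies the triangle inequality. Hence the variables $\phi_s-\phi_t$, $s<t$, are nonnegatively correlated. Their variances are at least $cD(s,t)$. By (A1) with $T=0$ and Slepian's inequality, the event

$$
\mathcal E=\{h_s^+-h_t^+\ge\sqrt{D(s,t)}\ \text{ for all }s<t\}
$$

has probability at least $c^t$.

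By (10) with $j=0$, we may write $\phi_s=cZ+\bar\phi_s$ with a standard Gaussian $Z$ independent of $\bar\phi$. The event $\mathcal E$ depends only on $\bar\phi$, and its intersection with $\{|\bar\phi_t|\le C\sqrt t\}$ still has probability at least $c^t$. On this intersection, $Z$ places $h_t^+$ in $(-\sqrt{a_t},0)$ with conditional probability at least $c^t\sqrt{a_t}$. Therefore $a_{t+1}\ge c^t\sqrt{a_t}$, and iteration gives

$$
d_{t-1}\ge a_t\ge c^t . \tag{A2}
$$

### 2. Reduction to an absorbed random walk

Let $N_T$ be the event in (12) with $x=\kappa/2$, so that $\mathbb P(N_T)\le Ce^{-cT^a}$. For large $T$, Lemma 3 gives $|R_u-R_s|\le\kappa/2$ for all $s,u\ge T$ and all sign sequences.

A flip at time $s\ge T$ requires $\sigma_{s+1}(R_s+\phi_s)>\kappa$. Outside $N_T$, it follows that $\sigma_uh_u>\kappa$ for all $u>s$, so there is no later flip. Thus $\mathbb P(A_T)\ge a_T-\mathbb P(N_{T-1})$ for large $T$. Together with (A2) and Lemma 3, this gives

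$$
\mathbb P(A_T)\ge c^T\qquad(T\ge1). \tag{A3}
$$

Fix $0<\eta<1/12$, and put

$$
x_t=\frac{\sigma_th_t}{2\sqrt{f'(1)}},\qquad \kappa'=\frac{\kappa}{2\sqrt{f'(1)}},\qquad e_t=d_t^{1-\eta}.
$$

Then $d_t=\mathbb P(x_t<0)$, and $x_t$ has bounded fourth moments. Let $Z_t$ be $\sigma_t$ times the standardized innovation of $\phi_{t+1}$. It is a standard Gaussian independent of $\sigma_0,\phi_0,\dots,\phi_t$. Set $\tilde x_{t+1}=x_t+\sqrt{d_t}\,Z_t$.

**Lemma 4.** For all large $t$, outside an exceptional event of probability at most $d_t^{10}$, we have $\sqrt{d_t}\,|Z_t|\le\kappa'/2$ and one of the following holds:

- (I) $x_t>0$ and $|x_{t+1}-\tilde x_{t+1}|\le e_t$.
- (II) $x_t\notin[0,\kappa']$ and $x_{t+1}>\kappa'$.

*Proof.* Choose $b\in(1/a,1)$ and let $T_*=\lceil\log^b(1/d_t)\rceil$. By (A2), $T_*\le t$ for large $t$. For any fixed $C$, we have $C^{T_*}=d_t^{-o(1)}$, while $\sum_{s\ge T_*}C^s\mathbb P(N_s)$ is smaller than every power of $d_t$. We discard $N_{T_*}$.

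If the neuron flips at a time in $[T_*,t]$, then (II) holds. Otherwise (A1) and (A3) give $|R_{t+1}-R_t|\le d_t^{1-o(1)}$, and it remains to control the noise.

Let $\Delta_s=\sigma_{s+1}-\sigma_s$, and let $X=\beta\sigma_0+\sum_{s<t}\beta_s\Delta_s$ have norm one. Evaluating $X$ on $A_\infty$ and $A_{s+1}$ gives $|\beta|\le C$ and $|\beta_s|\le C^{s+1}$. For $s\ge T_*$, flips at both $s$ and $t$ require $N_s$. Hence

$$
|\mathbb EX\Delta_t|\le C^{T_*}d_t+\sum_{s\ge T_*}C^{s+1}\mathbb P(N_s)\le d_t^{1-o(1)} .
$$

It follows that $\|P_t\Delta_t\|\le d_t^{1-o(1)}$, and so

$$
1-\|P_t\sigma_{t+1}\|^2=4d_t-\|P_t\Delta_t\|^2\ge4d_t-d_t^{2-o(1)} .
$$

By (4), the innovation of $\phi_{t+1}$ has variance at least $4f'(1)d_t-d_t^{2-o(1)}$. The whole increment $\phi_{t+1}-\phi_t$ has variance at most $4f'(1)d_t$. It therefore differs from $2\sqrt{f'(1)d_t}\,\sigma_tZ_t$ by a centered Gaussian with standard deviation at most $d_t^{1-o(1)}$. Gaussian tail bounds give (I) and the bound on $Z_t$. ∎

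### 3. Regularity of the flip rate

Let $\nu$ be the law of $\tilde x_{t+1}$ restricted to the event $\{0<x_t\le\kappa'\}$. Its density $n(x)$ is a mixture of Gaussians of variance $d_t$ with positive centers, so $n(x)e^{x^2/(2d_t)}$ is nondecreasing. By Lemma 4,

$$
\nu(-\infty,-e_t)-d_t^{10}\le d_{t+1}\le\nu(-\infty,e_t)+d_t^{10}. \tag{A4}
$$

Monotonicity gives $\nu(-\infty,e_t)\le C\sqrt{d_t}\,n(x)$ for $e_t\le x\le\sqrt{d_t}$.

Suppose $d_{t+1}\ge d_t^{3/2}$, and let $r=\min\{\sqrt{d_t},\sqrt{d_{t+1}}\}$. Since $r\ge d_t^{3/4}\gg e_t$, we obtain $\mathbb P(0<x_{t+1}<r)\ge c\,r\,d_{t+1}/\sqrt{d_t}$. On this event, $Z_{t+1}<-2$ forces $x_{t+2}<0$ outside the exceptional event. Hence

$$
d_{t+2}/d_{t+1}\ge c\min\{1,\sqrt{d_{t+1}/d_t}\}.
$$

For large $t$, this reproduces the assumption at time $t+1$. By (A2), the assumption holds at arbitrarily large times. So the ratios $d_{t+1}/d_t$ are bounded below.

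Monotonicity also gives $\int_{x<-e_t}x^2\,d\nu\le Cd_t\,\nu(-\infty,-e_t)$. The exceptional event contributes $O(d_t^5)$ to the second moment of $x_{t+1}$. Using (A4), we can now fix $T$ so that Lemma 4 and the bounds

$$
d_{t+1}\ge cd_t,\qquad Y_{t+1}\ge cY_t,\qquad \mathbb E[x_t^2;x_t<0]\le Cd_t^2 \tag{A5}
$$

hold for all $t\ge T$. All remaining sums over time in this appendix start at $T$.

### 4. A heat-equation identity

Let $\psi\in C_c^\infty(\mathbb R)$ satisfy $\int\psi=\int x\psi=0$. For small $w>0$, put

$$
F(y,x)=w^{-2}\,\mathbb E\,\psi\big((x+\sqrt yZ)/w\big).
$$

The function $\psi$ is the second derivative of a compactly supported function. With $\omega=\sqrt y+w$, it follows that

$$
|\partial_x^jF(y,x)|\le Cw\,\omega^{-3-j}e^{-|x|/\omega}\qquad(j=0,1),
$$

and that $|F(y,x)|\le Cwy$ for $|x|\ge\kappa'/2$.

Assume, for some $\theta\in[0,2]$, that

$$
\mathbb P(0<x_t\le r)\le Cr^\theta\qquad(t\ge T,\ r\ge\sqrt{Y_t}). \tag{A6}
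$$

This is trivial for $\theta=0$. Choose $n\ge T$ with $Y_n\le w^2$, and put $y_t=Y_t-Y_n$ and $\omega_t=\sqrt{Y_t}+w$. For $t<n$, both $\sqrt{y_t}+w$ and $\sqrt{y_{t+1}}+w$ are comparable to $\omega_t$.

The conditional mean of $F(y_{t+1},\tilde x_{t+1})$ given the past is $F(y_t,x_t)$. Lemma 4 and (A6) therefore give

$$
\big|\mathbb EF(y_{t+1},x_{t+1})-\mathbb E[F(y_t,x_t);x_t>0]\big|\le Cw\,e_t\,\omega_t^{\theta-4}+CwY_t .
$$

The first term comes from case (I). The second covers case (II) and the exceptional event. By Hölder's inequality,

$$
\sum_{\omega_t\le r}e_t\le\Big(\sum_{Y_t\le r^2}d_t\Big)^{1-2\eta}\Big(\sum_t\sqrt{d_t}\Big)^{2\eta}\le Cr^{2-4\eta}.
$$

We sum over $T\le t<n$, grouping the errors by dyadic values of $\omega_t$. The initial term is $O(w)$, so

$$
\mathbb E[F(0,x_n);x_n>0]+\sum_{t\le n}\mathbb E[F(y_t,x_t);x_t<0]=O(w^{\theta-1-4\eta}). \tag{A7}
$$

The sum in (A7) is bounded by $C\sum_td_tw\,\omega_t^{-3}\le C$. Choose $\psi\ge0$ on $[0,\infty)$ with $\psi\ge1$ on $[0,1]$, and cancel its two moments on the negative axis. Then (A7) gives

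$$
\mathbb P(0<x_n\le w)\le C(w^2+w^{\theta+1-4\eta}).
$$

Three iterations prove (A6) with $\theta=2$.

Now let $\psi$ be supported in $(-\infty,0)$. Repeat the summation with $y_t=Y_t$ and $\theta=2$, and let $n\to\infty$. The terminal term tends to zero, which leaves

$$
\sum_t\mathbb E[F(Y_t,x_t);x_t<0]=O(w^{1-4\eta}). \tag{A8}
$$

### 5. A lower bound on the overshoot

Put $u_t=d_t/Y_t$, $o_t=\mathbb E[|x_t|;x_t<0]$ and $q=\frac32+\eta$. Define

$$
H(y,x)=xy^{-3/2}g(x/\sqrt y).
$$

We claim, after enlarging $T$ if necessary, that

$$
o_{t+1}Y_{t+1}^{-3/2}\ge\mathbb E[|H(Y_{t+1},x_{t+1})|;x_{t+1}<0]\ge cu_t^q . \tag{A9}
$$

The first inequality is immediate. For the second, let $L^2=8\log(C_1/u_t)$ with $C_1$ large. Then $e_t\le\sqrt{d_t}/L$ for large $t$. By (A5) and (A6), centers $x_t>L\sqrt{d_t}$ contribute at most

$$
e^{-L^2/8}\,\mathbb E[e^{-x_t^2/(8Y_t)};x_t>0]\le Cd_t/C_1\le d_{t+1}/4
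$$

to $\nu(-\infty,e_t)$. For the other centers, use $\Phi(-z-2/L)\ge c\,\Phi(-z+1/L)$, which holds for $0\le z\le L$. With (A4) and Lemma 4, this gives

$$
\mathbb P(x_{t+1}<-\sqrt{d_t}/L)\ge cd_{t+1}.
$$

By (A5) and Markov's inequality, $|x_{t+1}|\le C\sqrt{d_{t+1}}$ on at least half of this event. The middle term of (A9) is therefore at least $cu_t^{3/2}/L\ge cu_t^q$.

### 6. An upper bound on the overshoot

Fix a smooth probability density $\pi$ supported in $[1,2]$, and define

$$
S_w(y,x)=\int\pi(v)H(y,x+vw)\,dv,\qquad I(w)=\sum_t\mathbb E[S_w(Y_t,x_t);x_t<0].
$$

The function $S_w$ solves $\partial_yS=\frac12\partial_x^2S$ with initial value $w^{-2}\pi'(-x/w)$. This initial value has integral zero and first moment one. Hence (A8) applies to $S_{w/2}-S_w$, and dyadic summation gives

$$
|I(2^{-j}w)-I(w)|\le Cw^{1-4\eta}\qquad(j\ge0). \tag{A10}
$$

We have $|S_w-H|\le Cwy^{-3/2}$ and $|S_w|\le Cw^{-2}$. Using the first bound for $Y_t>w^2$ and the second for the other times gives

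$$
I(w)=-\sum_{Y_t>w^2}\mathbb E[|H(Y_t,x_t)|;x_t<0]+O(1).
$$

By (A10), this sum stays bounded as $w\to0$. Equation (A9) yields $\sum u_t^q<\infty$, so $u_t\to0$. Since $|H(y,x)-g(0)xy^{-3/2}|\le Cx^2y^{-2}$, (A5) also yields $\sum o_tY_t^{-3/2}<\infty$.

To obtain a rate, take $F=S_{2^{-j}w}-S_w$. Uniformly in $j$,

$$
2|\partial_yF|=|\partial_x^2F|\le Cy^{-2}\min\{1,w/\sqrt y\}.
$$

Taylor expansion and (A5) give

$$
\mathbb E[F(Y_t,x_t);x_t<0]=\int_{Y_{t+1}}^{Y_t}F(y,0)\,dy-o_t\,\partial_xF(Y_t,0)+O\big(u_t^2\min\{1,w/\sqrt{Y_t}\}\big).
$$

Self-consistency enters here: the absorbed mass $d_t$ equals the length of the interval $[Y_{t+1},Y_t]$. Since $\int_0^\infty H(y,x)\,dy=1$ for every $x>0$, the integrals sum to $-\int_{Y_T}^\infty F(y,0)\,dy=O(w)$. We sum over $t$, use (A10), and let $j\to\infty$ by dominated convergence:

$$
\sum_to_t\,\partial_x(H-S_w)(Y_t,0)\le Cw^{1-4\eta}+C\sum_tu_t^2\min\{1,w/\sqrt{Y_t}\}. \tag{A11}
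$$

With $z=x/\sqrt y$, we have $\partial_xH=y^{-3/2}(1-z^2)g(z)$. This is largest at $z=0$ and nonpositive for $z\ge1$. So every term on the left of (A11) is nonnegative, and those with $Y_t\le w^2$ are at least $g(0)o_tY_t^{-3/2}$.

Put $\Sigma(w)=\sum_{Y_t\le w^2}u_t^q$. By (A9), the left side of (A11) is at least $c\,\Sigma(w)$. For any $\delta>0$, we have $u_t^2\le\delta u_t^q$ for all but finitely many $t$. Therefore

$$
\Sigma(w)\le C_\delta w^{1-4\eta}+C\delta\sum_{j\ge0}2^{-j}\Sigma(2^jw).
$$

Choose $\delta$ small and absorb the term $j=0$ into the left side. Since $\Sigma$ is bounded and $\sum_j2^{-4\eta j}<\infty$, induction toward smaller scales gives $\Sigma(w)\le Cw^{1-4\eta}$.

Finally, for large $t$, let $n$ be the first time with $Y_n\le Y_t/2$. Then $\sum_{t\le s<n}u_s\ge\frac12$, and the assumed decay gives $n\le CY_t^{-1/a}$. By Hölder's inequality,

$$
cY_t^{(1/2+\eta)/a}\le2^{-q}n^{1-q}\le\Sigma(\sqrt{Y_t})\le CY_t^{1/2-2\eta}.
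$$

Since $a>1$, we may choose $\eta$ so that $(\frac12+\eta)/a<\frac12-2\eta$. Letting $t\to\infty$ gives a contradiction. ∎

## Appendix B: Proof of Theorem 2

All constants here are absolute, and $c_0$ is sufficiently small. Put $\rho=g(\lambda)$, so that $\varepsilon=k\rho$. We use $f'(1)\le k$ and $f''(1)\le k^2$. We may assume $\tau\le\tau_*$.

### 1. Confinement near the pattern

For all $t$,

$$
1-m_t\le4\rho/\lambda,\qquad \chi_t\le8\rho,\qquad |h_t-\lambda-\phi_t|\le12\varepsilon. \tag{B1}
$$

These bounds hold at $t=0$, and the first two imply the third. If they hold up to time $t$, then $|\vartheta_t+\lambda|\le12\varepsilon$. Since $\lambda\varepsilon\le c_0$, we get $1-m_{t+1}\le4\rho/\lambda$ and $\rho/2\le g(\vartheta_t)\le2\rho$. Hence $D\le4\rho/\lambda$ and $f(Q)\ge\frac12$ up to time $t+1$. Equations (5) and (6) give $\rho\le\chi_{t+1}\le8\rho$, which closes the induction.

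Let $Z,Z'$ be standard, jointly Gaussian and nonnegatively correlated, and put $\zeta=Z-Z'$. Let $\sigma,\sigma'$ be the signs of fields within $12\varepsilon$ of $\lambda+Z$ and $\lambda+Z'$. If $\sigma\ne\sigma'$, then $|\lambda+(Z+Z')/2|\le12\varepsilon+|\zeta|/2$. Since $Z+Z'$ is independent of $\zeta$,

$$
\mathbb P(\sigma\ne\sigma'\mid\zeta)\le C\rho\,(\varepsilon+|\zeta|)\,e^{\lambda|\zeta|}. \tag{B2}
$$

For $\zeta=\phi_s-\phi_t$, we have $\lambda^2\mathbb E\zeta^2\le16c_0$. Averaging (B2) gives

$$
D(s+1,t+1)\le C\rho\big(\varepsilon+\sqrt{kD(s,t)}\big).
$$

Iteration yields $D(s,t)\le C\rho\varepsilon\cdot\varepsilon^{-2^{-n}}$ for $s,t\ge n$. Since $\log(1/\varepsilon)\le\lambda^2/2+1$,

$$
D(s,t)\le C\rho\varepsilon\qquad(s,t\ge\lambda). \tag{B3}
$$

### 2. An approximate Lyapunov function

Pairwise synchronous dynamics has an exact two-step Lyapunov function [18]. We use the analogue

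$$
\mathcal L_t=\Lambda(m_t,m_{t+1})+\mathbb E\sigma_{t+1}\phi_t+\mathbb E\sigma_t\phi_{t+1},
$$

where

$$
\Lambda(m,m')=\frac\lambda2\Big(m^km'+m'^km-\frac{k-1}{k+1}\big(m^{k+1}+m'^{k+1}\big)\Big).
$$

The function $\Lambda$ is symmetric, and $\partial_{m'}\Lambda=\lambda m^k+O(\lambda k^2(m-m')^2)$.

Let $\delta_t=D(t-1,t+1)$ and $t\ge\lambda+2$. By (5), (B1) and (B3),

$$
\mathbb E\sigma_t(\phi_{t+1}-\phi_{t-1})=\sum_sK(t,s)\big[Q(s,t+1)-Q(s,t-1)\big]+O(\varepsilon^3\delta_t).
$$

Similarly, the change in $\Lambda$ is $\lambda m_t^k(m_{t+1}-m_{t-1})+O(\lambda\varepsilon^4\delta_t)$. Therefore

$$
\mathcal L_t-\mathcal L_{t-1}=2\,\mathbb E[|h_t|;\sigma_{t+1}\ne\sigma_{t-1}]+O(\varepsilon^3\delta_t). \tag{B4}
$$

For $k=1$, the error term vanishes.

The monotonicity used for (6), together with (B1), gives $\mathbb P(|h_t|\le r)\le C\rho r$ for $r\le\varepsilon$. Taking $r=c\delta_t/\rho$ shows that the expectation in (B4) is at least $c\delta_t^2/\rho$.

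On the other hand, $\mathcal L_t$ stays in an interval of length $C\rho\varepsilon^2$ for $t\ge\lambda+1$. To see this, write

$$
\mathcal L_t=\big[\Lambda(m_t,m_{t+1})-\lambda(m_t+m_{t+1})\big]+\mathbb E\sigma_{t+1}(\lambda+\phi_t)+\mathbb E\sigma_t(\lambda+\phi_{t+1}).
$$

The bracket has gradient $O(\varepsilon)$, and its arguments vary by $O(\rho\varepsilon)$. By (B2) and (B3), each expectation equals $\mathbb E|\lambda+Z|+O(\rho\varepsilon^2)$.

Let $\bar\delta$ be the average of $\delta_t$ over $T/2\le t\le2T$. Summing (B4) and using the Cauchy–Schwarz inequality gives $\bar\delta^2\le C\rho^2\varepsilon^2/T+C\rho\varepsilon^3\bar\delta$. The last term is absent for $k=1$. In either case,

$$
\bar\delta\le C\rho\varepsilon/\tau_* . \tag{B5}
$$

### 3. From slow motion to long memory

Fix $t\in[T,2T)$, and put $W=\sum_{t-\tau\le u\le t+1}\delta_u$ and $z_t=W/(\rho\varepsilon)$. We claim that

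$$
\min\{\Gamma_{t+1}(\tau),\Gamma_{t+2}(\tau)\}\le Cz_t^{1/3}. \tag{B6}
$$

We may assume $z_t<1$. In Lemma 2, choose $\gamma$ so that

$$
\max\{V(t,t),V(t+1,t+1)\}=v,\qquad v=8kW=8\varepsilon^2z_t,
$$

and let $u\in\{t,t+1\}$ attain the maximum.

Write $D_j^\gamma=\mathbb P(\sigma_j\ne\sigma_j')$. By (B1), $kD_j^\gamma$ is small. Since $f'(x)\ge x^kf'(1)$ on $[0,1]$ and $f'(1)\ge k/2$,

$$
V(j,j)\ge1-f(1-2D_j^\gamma)\ge kD_j^\gamma/2 .
$$

Hence $D_t^\gamma,D_{t+1}^\gamma\le16W$, and $D_{t+2}^\gamma\le D_t^\gamma+2\delta_{t+1}\le18W$.

By Lemma 1, the times $s$ that contribute to $\Gamma_{u+1}(\tau)$ have the same parity as $u$. They satisfy $D(s,u)\le W$, so (7) gives $V(s,u)\ge v/2$. We apply (8) at time $u$ and split its right side at $|\phi_u-\phi_u'|=L\sqrt v$. Using (B2) above this level gives

$$
\tfrac12\,v\,\chi_{u+1}\,\Gamma_{u+1}(\tau)\le18L\sqrt v\,W+C\rho\varepsilon\sqrt v\,e^{-L^2/8}.
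$$

Take $L^2=8\log(e/z_t)$ and recall that $\chi_{u+1}\ge\rho$. We obtain $\Gamma_{u+1}(\tau)\le C\sqrt{z_t\log(e/z_t)}$, which proves (B6).

By (B5), the average of $z_t$ over $[T,2T)$ is at most $C\tau/\tau_*$. Jensen's inequality now gives (13). ∎

## References

1. J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).
2. E. Gardner, J. Phys. A **20**, 3453 (1987).
3. L. F. Abbott and Y. Arian, Phys. Rev. A **36**, 5091 (1987).
4. D. Krotov and J. J. Hopfield, Adv. Neural Inf. Process. Syst. **29** (2016).
5. K. Mimura, J. Takeuchi, Y. Sumikawa, Y. Kabashima and A. C. C. Coolen, *Dynamical properties of dense associative memory*, arXiv:2506.00851.
6. Y. Sumikawa and Y. Kabashima, *Testing the role of diagonal interactions in high-order Hopfield models via dynamical mean-field theory*, arXiv:2604.03115.
7. D. G. Clark, *Transient dynamics of associative memory models*, arXiv:2506.05303.
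8. E. Gardner, B. Derrida and P. Mottishaw, J. Physique **48**, 741 (1987).
9. H. Eissfeller and M. Opper, Phys. Rev. Lett. **68**, 2094 (1992).
10. S. S. Hq, A. Chakraborti and P. Sen, *Persistence in zero temperature dynamics in the Hopfield model*, arXiv:2612.22607.
11. F. L. Metz and W. K. Theumann, *Instability of frozen-in states in synchronous Hebbian neural networks*, arXiv:0805.1839.
12. J. Komlós and R. Paturi, Neural Networks **1**, 239 (1988).
13. Y. Dandi, D. Gamarnik, F. Pernice and L. Zdeborová, *Sequential dynamics in Ising spin glasses*, arXiv:2506.09877.
14. B. Huang and M. Sellke, *Strong low degree hardness for stable local optima in spin glasses*, arXiv:2501.06427.
15. R. J. Adler and J. E. Taylor, *Random Fields and Geometry* (Springer, 2007); V. I. Bogachev, *Gaussian Measures* (AMS, 1998).
16. L. D. Pitt, Ann. Probab. **10**, 496 (1982).
17. D. Siegmund, Adv. Appl. Probab. **11**, 701 (1979).
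18. E. Goles and J. Olivos, Discrete Math. **30**, 187 (1980).
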